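# The Exact Deterministic Competitive Ratio of Online Simple Knapsack with Bounded Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Simple Knapsack problem with bounded predictions, an algorithm receives an estimate of every item size in advance, together with a bound δ on the relative error. The actual sizes are then revealed one by one, and each item must be packed or rejected irrevocably. Gehnen, Lotze and Rossmanith (STACS 2024) bounded the competitive ratio of this problem. They left gaps on infinitely many intervals of δ and conjectured that their lower bounds are optimal.

We determine the optimal ratio of deterministic algorithms for every $0<\delta<1$. The conjecture turns out to be false. At some values of δ, including $1/3$ and $1/2$, the ratio even exceeds an upper bound stated in that work.

## 1 Introduction

In the Online Simple Knapsack problem, items arrive one at a time and an algorithm tries to fill a knapsack of unit capacity. Decisions are immediate and final. The algorithm is judged by its competitive ratio [11], the worst-case quotient of the optimal load and its own load. Without further information, no deterministic algorithm has a bounded ratio [10]. Rejecting a tiny item is fatal if nothing follows, and packing it is fatal if an item of size 1 follows.

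Gehnen, Lotze and Rossmanith [6] studied a model that excludes this example. All items are announced beforehand, and their sizes are correct up to a known factor. The ratio is then finite, but its dependence on that factor is intricate. This paper determines the dependence completely.

## 2 Problem Definitions and Notation

For a distortion $0<\delta<1$, put
$$r=\frac{1+\delta}{1-\delta},\qquad K=\lceil r\rceil,\qquad f=K-r,\qquad \alpha=\frac r{r+1}.$$

▶ **Definition 1** (OSKP [6]). *An algorithm is given $\delta$ and predictions $p_1,\dots,p_N\le1$. Sizes $x_i\in[p_i,\min(rp_i,1)]$ are then revealed in order. Each item is packed or rejected before the next one is revealed. The total packed size, called the* load*, must not exceed 1 and is to be maximized.*

Items with prediction 0 are ignored. We write ALG for the final load and OPT for the largest feasible load. An algorithm is *$c$-competitive* if $\mathrm{OPT}\le c\cdot\mathrm{ALG}$ on every instance. All algorithms in this paper are deterministic.

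The answer is built from five quantities. The first four are as follows, with $K/0=\infty$:

$$A=\sqrt{r\min\{K+1,\;K/f\}},\qquad B=\text{the positive root of }\ \frac{B^2}r+B-\frac{2r}B=K+r,$$
$$C=r+\frac{K-1}{r+1},\qquad D=r+1-\min_{n\in\{1,2,\dots\}}\max\Big\{\frac fn,\ \frac{n-f}r\Big\}.$$

The fifth is needed only if $K\le3$ and $f<1/(r+1)$. We call such $r$ *exceptional*; these are the values in $(\frac{1+\sqrt5}2,2]\cup(1+\sqrt3,3]$. For $q>0$ write $d=1-q$ and $h=fq$. If $K=3$, let $\Theta(q)=rd-(r-1)h$. If $K=2$, let
$$\Theta(q)=\begin{cases}rd-(r-1)h&\text{if }h<\alpha d,\\ d&\text{if }\alpha d\le h<d,\\ 0&\text{if }h\ge d.\end{cases}$$
In both cases $\Theta$ is nonincreasing and right-continuous. The positive solutions of
$$K-1+2\alpha+\Theta(q)>q(\alpha+rq)\tag{1}$$
therefore form an interval $(0,q^*)$. We set $E=\alpha+rq^*$. The number $q^*$ is a breakpoint of $\Theta$ or the root of a quadratic equation.

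## 3 Related Work and Our Contributions

Online Simple Knapsack has been studied with removable items [8], with advice and randomization [4], and with reservation costs [3]. In the framework of untrusted predictions [9], knapsack problems were considered by Im et al. [7], by Boyar, Favrholdt and Larsen [5], and by Xu and Zhang [12]. Estimates with a known multiplicative error appear in the scheduling work of Azar, Leonardi and Touitou [1]. Balabán et al. [2] gave optimal algorithms for simple knapsack with a known *additive* error.

For multiplicative error, the best bounds we know of are those of [6]. That paper shows that the ratio is 2 for $\delta\le1/7$ and states several families of bounds for larger δ. We close all the gaps.

▶ **Theorem 2.** *Let $0<\delta<1$ and let $\rho$ be given by Table 1. There is a deterministic $\rho$-competitive algorithm for OSKP, and no deterministic algorithm has a smaller competitive ratio.*

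**Table 1** The optimal deterministic competitive ratio.

| Range | Condition | $\rho$ |
|---|---|---|
| I | $r\le4/3$ | $2$ |
| II | $K\ge3$ and $f\ge K/(K+1)$ | $\max\{A,B,C\}$ |
| III | $f<K/(K+1)$, $r$ not exceptional | $\max\{A,D\}$ |
| III | $r$ exceptional | $\max\{A,D,E\}$ |

Theorem 2 refutes the conjecture that the lower bounds of [6] are optimal. At $\delta=0.65$, for example, the lower bound in [6, Table 1] is about $5.318$, while $\rho=38/7\approx5.429$. The difference persists for large $r$. At $f=1/2$ the earlier bound is below $r+3/4$, whereas $n=\lceil\sqrt r\rceil$ gives $D\ge r+1-2/\sqrt r$.

The theorem also entails a correction. The upper bound in [6, Theorem 11] evaluates to about $2.519$ at $\delta=1/3$ and $3.637$ at $\delta=1/2$. The true ratios are
$$\frac{\sqrt{94}-2}3\approx2.565\qquad\text{and}\qquad\frac{\sqrt{1473}-9}8\approx3.672,$$
so that theorem cannot hold as stated. The only result of [6] that we use without proof is its Theorem 13: for every $0<\delta<1$, no deterministic algorithm has a ratio below 2.

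Several of our ideas come from [6]. These are filtering out easy instances, testing the first substantial item against a threshold, and falling back on the last one. The adversary's device of answering a packed item with the complement of an earlier item is also from there. So are the lower bound $\sqrt{(K+1)r}$ and the two-item opening that we extend in Theorem 20.

Two effects account for most of the new bounds. First, the adversary can open with a long sequence of medium items, which lets it fill the optimal knapsack exactly. Second, small items matter: rejecting them enlarges the optimum, while packing them takes safe moves away from the algorithm.

Section 4 reduces instances to a normal form. Section 5 proves the upper bound and Section 6 the lower bound. Two elementary calculations are deferred to the appendix.

## 4 Structural Observations

We first record some properties of the formula. The proof is in the appendix.

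▶ **Lemma 3.** *We always have $\rho>r+1/2$. In Ranges II and III, $\rho>2$ and $\rho\ge D$. If $f<1/(r+1)$, then $D\ge r+(K-1)/r>K-1+2\alpha$.*

Fix a target ratio $c\ge2$ with $s:=c-r>1/2$. **From now on all sizes and predictions are multiplied by $c$, so the capacity is $c$.** A run *succeeds* if $\mathrm{OPT}\le c\cdot\mathrm{ALG}$, and *fails* otherwise. In particular, it succeeds if its load reaches 1.

Put $q_0=c/r-1/c$. Since $c^2>r^2+r$, we have
$$c-rq_0=r/c,\qquad cq_0=c^2/r-1>r.\tag{2}$$
Direct substitution gives the following equivalences, which also hold with strict inequalities:
$$\begin{aligned}c^2\ge(K+1)r&\iff cq_0\ge K,\\ fc^2\ge Kr&\iff Kq_0\ge c,\\ c\ge B&\iff cq_0\ge K-1+r/c+r(1-q_0).\end{aligned}\tag{3}$$

A prediction sequence is *easy* if some algorithm succeeds on all instances consistent with it. Let $b$ be the largest prediction. Fix an item with this prediction and call it the *$b$-item*.

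▶ **Lemma 4.** *If $b\ge1$ or $rb\le c-1$, the sequence is easy.*

**Proof.** In the first case, pack the $b$-item. In the second, pack greedily. Either everything fits, or the load exceeds 1. ◀

We may thus assume $0<r(1-b)<1-s$. In particular $s<1$. An item with prediction $p$ is *small* if $p<1-b$, *large* if $rp>c-1$, and *medium* otherwise. These classes are disjoint, and the $b$-item is large. An item that is not large always fits while the load is below 1. Let $\sigma$ be the total prediction of the small items.

▶ **Lemma 5.** *Unless the sequence is easy, the following hold.*

- *(a) $\sigma<1-b$. Hence all small items together with any one further item have total size below $r$.*
- *(b) Every non-small item has prediction above $s/r$. Hence a non-small item and a different large item have total size above 1.*
- *(c) Every medium item precedes every large item.*
- *(d) There are at least two non-small items.*

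**Proof.** (a) If $\sigma\ge1-b$, pack the $b$-item, and pack small items until their total size reaches $1-b$. The load is at least 1. It is less than $rb+(1+r)(1-b)=r+1-b<c$.

(b) A non-small item with $rp\le s$ is not the $b$-item, and the two together have size in $[1,c]$. The consequence follows from $(s+c-1)/r>1$.

(c) If a large item precedes a medium one, pack the large item. If the load is still below 1, add the medium one and apply (b).

(d) Otherwise all items fit together, by (a). ◀

The *front* consists of all medium items, or of the first large item if there are no medium items. The remaining large items form the *back*. Both parts are nonempty, and the front precedes the back. Let $m$ be the number of front items and $q$ the smallest prediction in the back. Put
$$d=1-q,\qquad h=fq,\qquad a=c-rq=s+rd.$$
Note that $\sigma<1-b\le d$.

▶ **Lemma 6.** *Suppose a front item of size $y$ arrives at load $\tau$.*

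- *(a) If $\tau+y\le a$, then packing it and a back item of prediction $q$, and nothing else, succeeds.*
- *(b) Suppose $m=1$, $\tau=0$ and $cy\ge rb+S$, where $S$ is the total size of all small items. Then packing it and the first back item that fits, if any, succeeds.*

**Proof.** (a) The load is at most $a+rq=c$, and it exceeds 1 by Lemma 5(b).

(b) If $y\ge1$ or some back item fits, the load reaches 1. Otherwise every back item exceeds $c-y>c/2$. Then no two non-small items fit together, so $\mathrm{OPT}\le rb+S\le cy$. ◀

▶ **Lemma 7.** *Unless the sequence is easy, $a<r/c$, and moreover $a<\alpha$ if $m\ge2$.*

**Proof.** Let $m=1$ and $a\ge r/c$. Reject all small items. If the front item has size at most $a$, use Lemma 6(a). Otherwise use Lemma 6(b), which applies because $rb+S<r$.

Let $m\ge2$ and $a\ge\alpha$, and let $p$ be the prediction of the second front item. Reject all small items. If $rp\le a$, apply Lemma 6(a) to that item. Otherwise consider the size $y$ of the first front item. If $y\le a$, apply Lemma 6(a). If not, then $y+p>a+a/r\ge1$, so it suffices to pack the first front item and, if needed, the second. Finally, $\alpha<r/c$ because $c<r+1$. ◀

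We call a sequence *reduced* if none of the strategies in Lemmata 4, 5 and 7 applies to it. By (2), a reduced sequence satisfies
$$1/2<s<a<r/c<q_0<q<1\qquad\text{and}\qquad cq>r.\tag{4}$$

## 5 Upper Bounds

In this section $c=\rho$, which Lemma 3 permits, and the sequence is reduced. A small item is *early* if it precedes the last front item, and *late* otherwise. Our algorithm takes as a parameter a *policy* that decides on the early items. An *exit* means that the algorithm follows the stated strategy for the rest of the input.

**Algorithm 1** Treatment of an item of size $x$ that arrives at load $\tau$.

1. *The item is early.* Let $\pi$ be the total prediction of the later small items.
   - If $\tau+x+\pi\ge1-b$, exit: pack this item, all later small items and the $b$-item.
   - Otherwise follow the policy.
2. *The item is late.* Pack it.
3. *The item is not small.* Let $\pi$ be the total prediction of the later items that are not large.
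   - If $\tau+x+\pi\ge1$, exit: pack this item, and then those later items until the load reaches 1.
   - Otherwise, if it is a front item and $\tau+x\le a$, exit by Lemma 6(a).
   - Otherwise pack it if and only if it is the last back item.

The $b$-item comes after all early items. By Lemma 5(a) and the definition of large items, all steps are feasible and every exit succeeds.

Consider a failing run. Let $T$ and $R$ be the total sizes of the packed and the rejected early items, respectively. Let $Y$ be the total size of the front and $y_1$ the size of its first item. Fix an optimal packing, and let $W$ be the total size of its non-small items. We call this packing *short* if it has at most $K$ non-small items, and *long* otherwise.

▶ **Lemma 8.** *A failing run satisfies*
$$W+R>cq+(c-1)T\tag{5}$$
*and has the following properties.*

- *(a) $T<d$, and every front item exceeds $a-T$.*
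- *(b) Every non-small item is smaller than 1. The last front item and all back items are smaller than $1-T$.*
- *(c) $Y+T<r-(r-1)a$ and $Y-y_1<r(1-a)$. If $m\ge2$, then $y_1<r/c$.*
- *(d) If $T\le h$, no feasible packing contains $K$ back items and a further non-small item. A long packing then has, for some $n\ge1$, exactly $K-n$ back items and at least $n+1$ front items.*

**Proof.** No exit occurs. If the late items have total size $L$, then $\mathrm{ALG}\ge q+T+L$ and $\mathrm{OPT}\le W+R+T+L$. This gives (5). Parts (a) and (b) follow directly from the failed exit tests.

For (c), let $\tau$ be the load when the first front item arrives. Then $\tau+y_1>a$. Later front items are medium, and every prediction is at least $1/r$ times the size. Hence
$$\tau+y_1+\frac{(Y-y_1)+(T-\tau)}r<1.$$
The first two claims follow. If $m\ge2$, Lemma 5(b) gives $y_1<1-s/r<1-s/c=r/c$.

For (d), such a set of items has size greater than $Kq+a-h=c$. ◀

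Part (d) motivates the *capped policy*, which packs an early item if and only if the load stays at most $h$.

▶ **Lemma 9.** *In a failing run with the capped policy, $R=0$ or $R+T<rd-(r-1)h$.*

**Proof.** At the first rejected early item, $\tau+x>h$ and $\pi<d-\tau-x$. Hence $R+T\le\tau+x+r\pi<rd-(r-1)h$. ◀

The next lemma expresses the condition $c\ge E$ in the form we need.

▶ **Lemma 10.** *If $r$ is exceptional and $m\ge2$, then $K-1+r-(r-1)a+\Theta(q)\le cq$.*

**Proof.** Substitute $a=c-rq$ and regard the left side minus the right side as a function of $q$. This function is nonincreasing. For $K=2$, it is $\Theta$ plus a linear function of slope $r(r-1)-c\le0$. For $K=3$, it is linear with slope at most $r(r-2)-c<0$.

By Lemma 7, $q>\bar q:=(c-\alpha)/r$, so it suffices to prove the inequality at $\bar q$. Since $r-(r-1)\alpha=2\alpha$, the inequality there says that $\bar q$ violates (1). This is true because $c\ge E$ gives $\bar q\ge q^*$. ◀

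From (3), (4) and Table 1 we also obtain
$$cq>K\quad\text{in Ranges I and III,}\tag{6}$$
$$Kq>c\quad\text{and}\quad cq>K-1+r/c+rd\quad\text{in Range II.}\tag{7}$$

We now choose the policy. The numbers $m$, $h$ and $d$ are known from the predictions. We often use $a=s+rd$ and $cq=r+s-cd$.

▶ **Theorem 11.** *Every reduced sequence with $h\ge d$ is easy.*

**Proof.** First suppose that $r$ is in Range II and $m=1$. Reject all early items. If the front item has size at least $r/c$, exit by Lemma 6(b). A failing run then has $y_1<r/c$. By (7), its optimal packing has at most $K-1$ back items. So $W+R<K-1+r/c+rd<cq$, contradicting (5).

In all other cases, pack all early items. A failing run has $R=0$, $T<d\le h$ and $W>cq>r>K-1$.

**Case 1: The packing is short.** Then $W<K$, so by (6) we are in Range II, and thus $m\ge2$. The packing has exactly $K$ non-small items. By (7), one of them is a front item, say of size $y$. From $cq<W<K-1+y$ and (7) we get $y>r/c$. By Lemma 8(c), this item is not the first front item, and $y<r(1-a)$. Substituting into $cq<K-1+y$ gives
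$$K-1-(r+1)s>(r^2-c)d>0.$$
This contradicts $c\ge C$.

**Case 2: The packing is long.** Take $n$ from Lemma 8(d) and put $j=K-n$. We have $m\ge2$, so $s<\alpha$. If $r<3/2$, then $s\ge\sqrt{3r}-r>3/5>\alpha$, which is impossible. Hence $r\ge3/2$. It follows that $c\ge D$ and $j\le K-1\le2(r-1)$.

Every front item exceeds $a-d=s+(r-1)d$, so
$$c\ge W>(n+1)\big(s+(r-1)d\big)+j(1-d)\ge(n+1)s+j.$$
This rearranges to $f/n<1-s$. Since $c\ge D$, we conclude that
$$f/n<1-s\le(n-f)/r.\tag{8}$$
The second inequality says that $j\le rs$. On the other hand, Lemma 8(b) and (c) give
$$cq<W<j+r-(r-1)a.\tag{9}$$
As $cq>r$, we have $j\ge1$. Rearranging (9) gives $(r(r-1)-c)d<j-rs\le0$. Therefore $r(r-1)<r+1$, and so $r<5/2$.

Suppose $K=3$. Then $f>1/2>1-s$, so (8) forces $n=2$ and $j=1$. By (9), $cq<(r+3)/2<3$. In Range III this contradicts (6). In Range II we have $r\le9/4$, so $cq<21/8$. But (7) gives $cq>2+r/c>8/3$.

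Suppose $K=2$. Then $j=n=1$, and (8) gives $f<1/(r+1)$. So $r$ is exceptional, and (9) contradicts Lemma 10 because $\Theta\ge0$. ◀

It remains to treat $h<d$. In this case $c>r+1/2$ gives
$$f<\frac dq<\frac1{q_0}-1<\frac{2r-1}{4r^2+1}<\frac1{r+1}.$$
Thus $f<1/2$ and $r>3/2$. For such $r$ we have $(2r-1)/(4r^2+1)\le1/5$. So we are in Range III, with
$$f<1/(r+1),\qquad f<1/5,\qquad q_0>5/6.\tag{10}$$

▶ **Theorem 12.** *If $K\ge3$, every reduced sequence with $h<d$ is easy.*

**Proof.** By (10) and Lemma 3, $r>14/5$ and $s\ge(K-1)/r\ge1-1/K$. Hence $s\ge2/3$, $1-s\le1/r$ and $s/c\ge1/(2r)$. It follows that
$$rd=a-s<1-s-s/c\le1/(2r).$$
In particular $rd<1/5$, $d<1/14$ and $f<d/q<1/13$.

Use the capped policy. In a failing run, $R\le rd-(r-1)h$ by Lemma 9. If the packing is short, (5) gives $K+rd>cq$. This means
$$s<f+(r+c)d<\tfrac1{13}+\tfrac25+\tfrac1{14}<\tfrac23,$$
a contradiction. If the packing is long, then $m\ge2$, and Lemma 8 gives
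$$K-1+r-(r-1)a+rd-(r-1)h>cq.$$
For $K=3$ this contradicts Lemma 10. For $K\ge4$ it implies $(r(r-2)-c)d<K-1-rs\le0$. That is impossible, since $r>19/5$ gives $r(r-2)>r+1>c$. ◀

For $K=2$ we need one numerical estimate, which is proved in the appendix.

▶ **Lemma 13.** *Let $9/5<r\le2$, $c\ge E$, $1/2<s<1$ and $q_0>5/6$. Put*
$$M=2+r-(c+r)q_0,\qquad\kappa=\min\{5/3,\ (r-1)(1+1/r+1/c)\}.$$
*Then $M\le\kappa fq_0$.*

▶ **Theorem 14.** *If $K=2$, every reduced sequence with $h<d$ is easy.*

**Proof.** By (10), $r$ is exceptional and $r>9/5$. All policies below keep $T\le h$. For a failing run put $X=R-(c+1)T$.

If $m=1$, Lemma 8(b) and (d) give $W<2-2T$. If $m\ge2$, the optimal packing has either two back items and no front item, or at most one back item. In both cases $W<1+r-(r-1)a-2T$. So (5) implies
$$cq<\begin{cases}2+X&\text{if }m=1,\\ 1+r-(r-1)a+X&\text{if }m\ge2.\end{cases}\tag{11}$$

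Call the run *thrifty* if $X\le rd-\frac53h$. Call an early item with prediction $p$ *light* if $rp\le0.61h$, *heavy* if $rp>h$, and *intermediate* otherwise.

Let $P$ be the total prediction of the packed early items. Then $P\le T\le rP$ and $R<r(d-P)$, so $rd-X>rP+(c+1)T$. The run is therefore thrifty in each of two situations.

- *It packs an early item that is not light.* Then $rd-X>(r+c+1)p\ge2.75\,rp\ge\frac53h$.
- *It uses the capped policy and rejects a light item.* Then $T>0.39h$, and $rd-X>(c+2)T\ge4.3\cdot0.39h\ge\frac53h$.

**Case 1: $m\ge2$.** By (11) and Lemma 10, it suffices to ensure $X\le\Theta(q)$. If $h<\alpha d$, the capped policy does so, by Lemma 9.

Let $h\ge\alpha d$, so that $\Theta(q)=d$. A thrifty run has $X\le(r-\frac53\alpha)d\le d$, because $r\le2$. Use the first of the following policies that applies.

- If there is an intermediate item, pack only that early item. The run is thrifty.
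- If there are at least two heavy items, pack only the first of them. Its size $x$ is at most $h$, since otherwise $x+\pi>h+h/r\ge d$ triggers an exit. The run is thrifty.
- Otherwise use the capped policy. Either the run is thrifty, or it rejects at most one early item. That item triggered no exit, so $X\le R<d$.

**Case 2: $m=1$.** By Lemma 13 and (11), a failing run satisfies
$$\kappa h\ge M>(c+r)(q-q_0)+rd-X.\tag{12}$$
So it is not thrifty. It also has $R>0$, by (6) and (11). We are therefore done if there is an intermediate item, by packing only that early item. We are also done if all early items are light, by using the capped policy.

Otherwise let $\eta$ be the total prediction of the small items before the first heavy item. All of them are light. Put $\Delta=(r-1)h-r\eta$.

**Case 2.1: $ca\ge r-\Delta$.** Reject the items before the first heavy item, and let $x$ be its size. If $x\le h$, pack it and no other early item. The run is then thrifty.

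If $x>h$, reject all early items. Unless an exit occurs, the total size of all small items satisfies
$$S<r\eta+x+r(1-b-x)<r(1-b)-\Delta.$$
Hence $rb+S<ca$, and one of the two parts of Lemma 6 applies to the front item. We exit accordingly.

**Case 2.2: $ca<r-\Delta$.** By (2), $q-q_0>\Delta/(rc)$. Use the capped policy. A failing run rejects no light item, so $T\ge\eta$. Since $R>0$, Lemma 9 gives $rd-X>(r-1)h+(c+2)\eta$. The right side of (12) thus exceeds
$$\Big(\frac1r+\frac1c\Big)\Delta+(r-1)h+(c+2)\eta\ \ge\ (r-1)\Big(1+\frac1r+\frac1c\Big)h\ \ge\ \kappa h.$$
This contradicts (12). ◀

Theorems 11, 12 and 14 cover all reduced sequences. Together with Section 4, they prove the upper bound of Theorem 2.

## 6 Lower Bounds

In Range I the lower bound is [6, Theorem 13]. In the other ranges we force $\mathrm{OPT}\ge c\cdot\mathrm{ALG}$ for values $c<\rho$ arbitrarily close to $\rho$. By Lemma 3, we may assume $c>2$ and $s>1/2$. We keep the scaling to capacity $c$.

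Each instance has three parts: a possibly empty *prefix*, a nonempty front, and a nonempty back. The back predictions lie in $[q,1]$ for some $q\le1$, and the last of them equals $q$. As before, $a=c-rq$, $d=1-q$ and $h=fq$.

After the prefix, the adversary chooses a *plan*. This is an admissible size for each remaining item, with size $q$ for the last one.

▶ **Lemma 15.** *Let $\tau$ be the load after the prefix. The adversary can force $\mathrm{OPT}\ge c\cdot\mathrm{ALG}$ if there is a plan with the following properties.*

1. *Every planned size $x$ satisfies $a<\tau+x\le1-\pi$, where $\pi$ is the total prediction of the front items after it.*
2. *Some subset of the prefix and the first front item has total size $w\in[a,q)$.*
3. *Either $\tau+x>w$ for every planned front size $x$, or revealing all back items at their maximum sizes guarantees $\mathrm{OPT}\ge cw$.*
4. *The prefix and the planned items contain a feasible packing of size at least $c(\tau+q)$.*

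**Proof.** Follow the plan until the algorithm packs an item. If this does not happen before the last item, then $\mathrm{ALG}\le\tau+q$ and property 4 applies.

Otherwise reveal all remaining front items at their predictions. By property 1, the load $L$ is then in $(a,1]$.

If $L>w$, reveal all remaining back items at size $c-w$. This is admissible because $1<c-w\le rq$. None of them fits, while $\mathrm{OPT}=c$ by property 2.

If $L\le w$, the packed item was a front item, since $w<q$. So the second alternative of property 3 holds. Reveal all back items at their maximum sizes. These are at least $c-a$, so none fits, and $\mathrm{OPT}\ge cw\ge cL$. ◀

The next lemma provides the prefixes.

▶ **Lemma 16.** *Let $t\ge0$ and $(K-1)t<r(d-t)$. For every $Z<rd-(r-1)t$ sufficiently close to $rd-(r-1)t$, there is a prefix on which the adversary can force one of two outcomes:*

- *$\tau=0$, and the prefix consists of items of size at most $d$ with total size $Z$;*
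- *$t<\tau\le d$.*

**Proof.** Write $Z=rd-(r-1)g$, where $g>t$ is close enough to $t$ that
$$\nu:=\lfloor r(d-g)/g\rfloor\ge K-1.$$
Put $e=r(d-g)/\nu$, so that $g\le e<g(1+1/\nu)$. Announce one item with prediction $g/r$, followed by $\nu$ items with prediction $e/r$. Reveal maximum sizes until an item is packed, and minimum sizes afterwards.

If nothing is packed, the total size is $g+\nu e=Z$. If the first item is packed, then $g\le\tau\le g+\nu e/r=d$. If packing starts at a later item, then
$$g\le\tau\le e+(\nu-1)e/r=e(1-1/r)+d-g\le d.$$
The last step uses $(1+1/\nu)(1-1/r)\le1$, which holds because $\nu\ge r-1$. These estimates also show $g,e\le d$. ◀

We use the first outcome through the following observation. Suppose a packing of non-prefix items has size $V\le c$, and $V+Z\ge cq$. Add prefix items one at a time until the size is at least $cq$. The result is feasible because $cq+d\le c$. We call this *padding*.

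▶ **Theorem 17.** *If $\rho=A$ in Range II or III, no algorithm has a ratio below $\rho$.*

**Proof.** For $c<A$, (3) gives $cq_0<K$ and $Kq_0<c$, and hence $q_0<1$. Choose $q\in(q_0,1)$ with $cq<K$ and $Kq<c$. By (2), $a<r/c<q$.

Use no prefix, and one front item predicted and planned at $w=r/c$. The back starts with an item predicted and planned at 1. It continues with $K+1$ items of prediction $q$, the first $K$ of which are planned at $\min\{1,c/K\}$.

Properties 1 and 2 are immediate. Property 3 holds because the first back item can have size $r=cw$. Property 4 holds because $\min\{K,c\}\ge cq$. ◀

▶ **Theorem 18.** *If $\rho=C$ in Range II, or $\rho=D$ in Range III, no algorithm has a ratio below $\rho$.*

**Proof.** Use no prefix and take $q=1$, so that $a=s$. All back items are predicted and planned at 1. We construct front sizes $y_1,\dots,y_m>s$ with $m\ge2$, and an integer $j\ge0$, such that
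$$y_i+\frac1r\sum_{l>i}y_l\le1\quad\text{for all }i,\qquad\sum_iy_i+j=c.\tag{13}$$
Given these, use the front predictions $y_i/r$ and $j+1$ back items. Properties 1 and 4 follow from (13). Properties 2 and 3 hold with $w=y_1<1-s/r<r/c$.

**Case 1: $c<C$ in Range II.** Here $s<(K-1)/(r+1)<f$. Take
$$j=K-1,\qquad y_2=s+1-f,\qquad y_1=1-y_2/r.$$
Then $s<y_2<1$. The inequality $y_1>s$ is equivalent to $(r+1)s<K-1$. So all requirements hold.

**Case 2: $c<D$.** Some $n$ satisfies both $f/n<1-s$ and $(n-f)/r<1-s$. The smallest $n\ge1$ satisfying the first inequality also satisfies the second. Take this $n$ and put $j=K-n$. Then $j>rs>0$.

For small $\varepsilon>0$, let $y_1=s+\varepsilon$, followed by $n$ items of size $y=(n-f-\varepsilon)/n$. Then $y>s$, $y_1+ny/r<1$ and $y_1+ny+j=c$.

It remains to check $y+(n-1)y/r\le1$. This is clear for $n=1$. For $n\ge2$, minimality gives $ny/r<1-s\le f/(n-1)$. Hence $(n-1)y/r<f/n<1-y$. ◀

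The last two bounds use small items.

▶ **Theorem 19.** *If $\rho=B>A$ in Range II, no algorithm has a ratio below $\rho$.*

**Proof.** For $c\le B$, (3) gives
$$K-1+r/c+r(1-q_0)\ge cq_0,$$
with equality exactly at $c=B$. This forces $q_0<1$. Otherwise the left side would be less than $r+r/c\le rq_0+r/c=c\le cq_0$. The equality at $c=B$ now shows that $K-1+r/c<c$ there.

Take $c\in(A,B)$ so close to $B$ that $K-1+r/c<c$ still holds. By (3), $Kq_0>c$. Choose $q\in(q_0,1)$ with $K-1+r/c+rd>cq$. Then $1/2<a<r/c<q$.

Apply Lemma 16 with $t=0$. Take $Z$ so close to $rd$ that $y=(rq+Z)/c$ satisfies
$$a<y<r/c\qquad\text{and}\qquad K-1+y+Z>cq.$$
The prefix is followed by one front item of prediction $1/2$ and $K$ back items of prediction $q$. Since $r>2$, every front size in $(a,1)$ is admissible.

**Case 1: $\tau=0$.** Plan the front item at $w=y$ and the first $K-1$ back items at 1. Properties 1 and 2 hold. The prefix and one back item of maximum size form a feasible packing of size $Z+rq=cw$, which gives property 3. Property 4 follows by padding the packing of size $K-1+y<c$.

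**Case 2: $0<\tau\le d$.** Plan the front item at $w=c-(K-1)q$ and all back items at $q$. Since $K-1<r$ and $Kq>c$, we have $a<w<q$. Together with $\tau+q\le1$, this gives properties 1 and 2. The first alternative of property 3 holds. The front item and $K-1$ back items fill the knapsack exactly, which gives property 4. ◀

▶ **Theorem 20.** *If $r$ is exceptional and $\rho=E>D$, no algorithm has a ratio below $\rho$.*

**Proof.** Choose $q<q^*$ close to $q^*$, so that (1) holds and $\bar c:=\alpha+rq>D$. We claim that $d>0$, and that $h<d/2$ if $K=3$.

For $K=2$, suppose $q\ge1$. Then $\Theta(q)=0$, and (1) gives $1+2\alpha>\bar c>D$. This contradicts Lemma 3.

For $K=3$, put $\bar s=\bar c-r=\alpha-rd$. Lemma 3 gives $\bar s>2/r\ge2/3$. Inequality (1) rearranges to
$$(r-1)h<2-r\bar s+(\bar s+rf)d<(\bar s+rf)d.$$
So $d>0$ and $\bar s<\alpha\le3/4$. Moreover $rd=\alpha-\bar s<1/12$, so $q>11/12$ and $rfd\le h/11$. Thus $(r-12/11)h<3d/4$. As $r>2.7$, this gives $h<d/2$, proving the claim.

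Now choose $c\in(D,\bar c)$ close to $\bar c$. Then $s<a<\alpha<r/c<q$ by (2), and $rq>c-\alpha>c\alpha$. Choose the prefix as follows.

- If $K=2$ and $h\ge d$, it is empty.
- If $K=2$ and $\alpha d\le h<d$, it is a single item, predicted and revealed at $d$.
- Otherwise $(K-1)h<r(d-h)$, and we use Lemma 16 with $t=h$ and $Z$ close to $\Theta(q)$.

By (1), one of two outcomes occurs. Either $h<\tau\le d$, or $\tau=0$ and the prefix has items of size at most $d$ whose total size $Z$ satisfies $K-1+2\alpha+Z>cq$.

The prefix is followed by two front items of prediction $\alpha/r=1-\alpha$ and $K+1$ back items of prediction $q$. We use $w=\alpha$. Property 3 holds because $rq>c\alpha$.

**Case 1: $\tau=0$.** Plan both front items at $\alpha$ and the first $K$ back items at 1. Properties 1 and 2 hold. By Lemma 3, $K-1+2\alpha<D<c$, so property 4 follows by padding.

**Case 2: $h<\tau\le d$.** Plan the front items at $\alpha-\tau$ and $a-h$, and all back items at $q$. Both front sizes are admissible, since they are at most $\alpha$ and exceed $a-d>s>1/2>\alpha/r$.

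Adding $\tau$ to the first front size gives $\alpha=1-\alpha/r$. Adding it to any later planned size gives a value in $(a,1]$. This is property 1. The packed prefix items and the first front item have total size $\alpha$, which gives property 2. Finally, $(a-h)+Kq=c$ gives property 4. ◀

Theorems 17 to 20 cover every way in which the maxima in Table 1 can be attained. This completes the proof of Theorem 2.

## 7 Open Problems

Our adversaries react to the decisions of the algorithm, so they do not settle the ratio of randomized algorithms against an oblivious adversary. Our algorithm also depends on δ throughout. It would be interesting to know how much is lost when δ is unknown. A further question is the optimal ratio under multiplicative error when packed items may be removed, as studied for additive error in [2].

## A Additional Proofs

**Proof of Lemma 3.** Taking $n=1$ in the definition of $D$ gives
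$$D\ge r+\min\{1-f,\ (K-1)/r\}.\tag{14}$$
If $f<1/(r+1)$, the minimum is the second term, and $1-f>\alpha$. Then
$$r+\frac{K-1}r-(K-1)=1+(1-f)\Big(1-\frac1r\Big)>1+\alpha\Big(1-\frac1r\Big)=2\alpha.$$
This proves the last claim. For the others we go through the three ranges.

In Range I, $\rho-r\ge2/3$.

In Range II, $r>2$ and $C-r>(K-1)/(K+1)\ge1/2$. Also $C=r+1-(2-f)/(r+1)$. The subtracted term is at most $f$, and it is at most $(n-f)/r$ for every $n\ge2$. Hence $C\ge D$.

In Range III, $A=\sqrt{(K+1)r}>2$. If $f\ge1/2$, then $A^2\ge r^2+3r/2>(r+1/2)^2$. If $f<1/2$ and $r\ne2$, then (14) gives $D>r+1/2$. If $r=2$, solving (1) gives $E=(\sqrt{94}-2)/3>5/2$. ◀

**Proof of Lemma 13.** We first show that
$$s>0.546,\qquad\text{or else}\qquad1.9<r<1.939\ \text{ and }\ s>0.537.\tag{15}$$

Assume $s\le0.546$. Put $\bar q=(c-\alpha)/r$ and $\bar d=1-\bar q=(\alpha-s)/r$. Define
$$G(r,s)=c\bar q-1-2\alpha=r+2s+\frac{s^2}r+\frac{3-s}{r+1}-4,$$
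$$H(r,s)=G(r,s)-\bar d=r+2s+\frac{s^2+s}r+\frac{2-s}{r+1}-4.$$
Since $c\ge E$, the number $\bar q$ violates (1). Thus $G(r,s)\ge\Theta(\bar q)\ge0$.

Both functions increase in both variables on $[1.8,2]\times[0.5,0.546]$. Indeed, their $s$-derivatives exceed 1, and their $r$-derivatives exceed $1-0.85/1.8^2-2.5/2.8^2>0$. Direct evaluation gives
$$G(1.9,\,0.546)<-0.004,\qquad G(1.939,\,0.537)<-0.0002,\qquad H(2,\,0.546)<-0.001.$$

The first value shows $r>1.9$. Suppose $r\ge1.939$, so that $f\le0.061$. Then
$$r\bar d=\alpha-s>0.113>\frac{(2-f)f}{1+f}=\frac{rf}{1+f}.$$
This means $f\bar q<\bar d$. So $\Theta(\bar q)\ge\bar d$ and $H(r,s)\ge0$, contradicting the third value. Hence $r<1.939$, and the second value gives $s>0.537$. This proves (15).

Expanding the definition of $M$ gives $M=2+f-3s-s^2/r-s/c$. We must therefore show
$$3s+\frac{s^2}r+\frac s{r+s}+f(\kappa q_0-1)\ge2.\tag{16}$$
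The function $(r-1)\big(1+\frac1r+\frac1{r+1}\big)$ is increasing. It exceeds $6/5$ at $r=1.8$ and $5/3$ at $r=1.9$. Since $c<r+1$ and $q_0>5/6$, we get $\kappa q_0>1$ throughout, and $\kappa=5/3$ for $r\ge1.9$.

If $s>0.546$, the first three terms of (16) sum to more than $1.638+0.149+0.214>2$.

In the other case of (15), we have $f>0.061$ and
$$q_0=1+\frac sr-\frac1c>1+\frac{0.537}{1.939}-\frac1{2.437}>0.86.$$
The four terms of (16) then sum to more than $1.611+0.148+0.216+0.026>2$. ◀
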